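# The Order of the Detection Threshold for a Ridge in Functional Regression with Brownian-Type Curves, and for a Path in a Gaussian Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

Coefficient surfaces fitted to rough, highly densely observed curves can show narrow ridges. We ask how weak a ridge of unknown shape can be and still be found from $n$ pairs of curves recorded on a grid of spacing $1/q$, where $n\le q$. We assume Gaussian predictor and error curves with Brownian local behavior, an unknown error variance function, no measurement error, and one ridge along an increasing bi-Lipschitz curve. We prove that the smallest detectable strength has order $(n\log q\log\log q)^{-1/2}$. For weak ridges we also determine the minimax location error, up to a constant in the exponent. The same arguments show that the threshold for detecting a directed path of length $N$ in a planar Gaussian lattice has order $(\log N\log\log N)^{-1/2}$. This closes the gap left by Arias-Castro, Candès, Helgason and Zeitouni (2008) and shows that neither of their bounds has the right order. Our upper and lower constants are not matched.

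**Key Words:** highly densely observed functional data, minimax detection, modulus of continuity, nonsmooth coefficient surface, unpredictable path.

## 1 Introduction

Instruments such as electroencephalographs record curves that remain irregular down to the sampling interval. Luo and Qi (2021), the starting point of this work, argue that regression coefficients for such data should be allowed to be nonsmooth. They regularize these coefficients through roughness measures related to the modulus of continuity. When they regress one EEG channel on its neighbors, each fitted surface has a narrow diagonal valley with ridges beside it. Their theory lets the number of curves grow, and leaves open what the dense grid itself contributes to finding such features.

We study this question in the function-on-function model
$$Y(t)=aX(\gamma(t))+\int_0^1X(s)\beta(s,t)\,ds+\varepsilon(t),\qquad 0\le t\le1. \tag{1.1}$$
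The first term is an idealized ridge of zero width and strength $a$ along the unknown curve $s=\gamma(t)$. If $X$ is Brownian motion and the white noise $dX$ is regarded as the predictor, the same term is a jump of size $a$ in the coefficient surface. For Brownian $X$, the increments of $X\circ\gamma$ have variance $|\gamma(t)-\gamma(t')|$. So $\gamma$ is Lipschitz exactly when the ridge term is no rougher than the predictor in mean square.

Most theory for function-on-function regression concerns smooth surfaces; see Ramsay and Silverman (2005) and, for the effect of discrete sampling, Yan and Yao (2026). Rough predictors have been used to locate finitely many parameters, such as a point of impact (McKeague and Sen, 2010) or a constant lag (Hoffmann et al., 2013).

For an unknown curve, the closest work is on a lattice. Arias-Castro et al. (2008) observe independent unit-variance normal variables with mean $\mu$ on an unknown directed path of length $N$ and mean zero elsewhere. They show that detection is possible if $\mu\sqrt{\log N}\to\infty$ and impossible if $\mu\log N\sqrt{\log\log N}\to0$. Chatterjee and Zeitouni (2018) prove that $\mu\sqrt{\log N}\ge C$ suffices, even for an unknown starting point. To our knowledge these were the best bounds available.

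Write
$$\Lambda(x)=\log x\,\log\log x.$$
Under the conditions of Section 3.1 and for $n\le q$, we show that the threshold in (1.1) is $na^2\Lambda(q)\asymp1$. A dense grid therefore multiplies the effective number of curves by a factor of order $\Lambda(q)$. In the lattice, the threshold is $\mu^2\Lambda(N)\asymp1$.

Our arguments build on earlier ideas and differ from them in three ways. First, multilinear statistics come from the polymer literature (Lacoin, 2010; Berger and Lacoin, 2017) and were brought to path detection by Chatterjee and Zeitouni. We concentrate their kernels around a nearly maximal slope of the path. Near-maximal slopes are known to yield affine approximation (Bates et al., 1999), and using this at all scales together gains the factor $\log\log N$. Second, Gaussian concentration replaces the variance calculation under the alternative. Third, the earlier lower bound uses the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998), which are built from independent layers. We construct a path whose fluctuations depend on how close its slope is to the Lipschitz constraint.

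Section 2 gives two results on Lipschitz curves. Sections 3 and 4 apply them to regression and to the lattice, and Section 5 discusses their scope. All proofs are in the supplementary material at the end. Unless stated otherwise, $c$, $C$ and $L_0$ are positive absolute constants that may change between occurrences.

## 2 The roughness of a Lipschitz curve

A Lipschitz curve may have modulus of continuity of order $u$ at every lag $u$. On a suitable long window, however, subtracting a line leaves a smaller mean modulus. For $1\le u<T\le L$, define
$$w_u=\frac{u\log(T/u)}{\log L}. \tag{2.1}$$

**Proposition 2.1.** *Let $L\ge L_0$, and let $\pi_0,\dots,\pi_L$ be integers with $|\pi_{l+1}-\pi_l|\le6$. There is an integer window $[b,b+T]\subset[0,L]$ with $T\ge\sqrt L$ such that, with $\theta=(\pi_{b+T}-\pi_b)/T$,*
$$\frac1T\sum_{l=b}^{b+T-u}|\pi_{l+u}-\pi_l-\theta u|\le60w_u$$
*for every integer $1\le u\le Te^{-\sqrt{\log L}}$.*

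On this window, the position after $u$ steps is typically known to within $w_u$. The resulting information is measured by $\sum_u1/w_u$, which has order $\Lambda(L)$. The Lipschitz bound alone would give only $\sum_u1/u\asymp\log L$.

The next result shows that this gain cannot be improved.

**Proposition 2.2.** *For $L\ge L_0$ there is a random function $f$ on $[0,L]$, with $f(0)=f(L)=0$ and Lipschitz constant at most $1/16$, that has the following property. If $\tilde f$ is an independent copy and $0\le\lambda\le c/\Lambda(L)$, then*
$$E\exp\big[\lambda\,\mathrm{Leb}\{t:|f(t)-\tilde f(t)|\le4\}\big]\le1+C\lambda\Lambda(L).$$

The function $f$ is a rescaling of a function $F$ on $[0,2^m]$, constructed as follows. Give the whole interval generation $0$ and slope $0$. For a dyadic interval of generation $g$ and slope $s$, put
$$z=\frac{(m+g)^2-s^2}{2m}. \tag{2.2}$$
If $g<m$, give its left and right halves the slopes $s+\zeta$ and $s-\zeta$. Here $\zeta$ is uniform on $[-\sqrt z/10,\sqrt z/10]$, with fresh randomness for each interval. Let $F(0)=0$, and let $F$ have the assigned slope on each unit interval.

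The slopes fluctuate less when they approach the moving barrier $\pm(m+g)$. This keeps every slope bounded while allowing large fluctuations on typical intervals.

## 3 Function-on-function regression

### 3.1 Model and conditions

We observe $n$ independent copies $(X_\nu,Y_\nu)$ of (1.1), without measurement error, at $0,1/q,\dots,1$. For an interval $A$, let $X(A)$ denote the increment of $X$ over $A$, and similarly for other processes. Fix a constant $B$.

**Condition 1.** $X$ and $\varepsilon$ are independent, continuous, centered Gaussian processes. For an unknown function $v$ with $1/2\le v\le1$, and for all intervals $A,A'$,
$$\big|\mathrm{Cov}\{X(A),X(A')\}-|A\cap A'|\big|\le B|A||A'|,$$
$$\Big|\mathrm{Cov}\{\varepsilon(A),\varepsilon(A')\}-\int_{A\cap A'}v\Big|\le B|A||A'|.$$
Also, $\mathrm{Var}\,X(0)\le B$ and $|\mathrm{Cov}\{X(0),X(A)\}|\le B|A|$.

**Condition 2.** We have $|a|\le1$, and all difference quotients of $\gamma:[0,1]\to[0,1]$ lie in $[1/4,2]$. Each $\beta(\cdot,t)$ is integrable, and
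$$\int_0^1|\beta(s,t)-\beta(s,t')|\,ds\le B|t-t'|.$$

Condition 1 covers Brownian motion, the Brownian bridge and the Ornstein–Uhlenbeck process. Condition 2 allows $\beta$ to be discontinuous. Below, a *model* is any distribution satisfying both conditions.

### 3.2 A scan with chain statistics

Let $A_i=[i/q,(i+1)/q]$, and define
$$\xi_{\nu i}=\sqrt q\,X_\nu(A_i),\qquad \eta_{\nu l}=\sqrt q\,Y_\nu(A_l),\qquad H(l,i)=\frac1{\sqrt n}\sum_{\nu=1}^n\eta_{\nu l}\xi_{\nu i}.$$
Fix an integer $L$, and let $k$ be the largest even integer not exceeding $e^{\sqrt{\log L}}/2$. A *box* consists of $L+1$ consecutive columns $l$ and $3L$ consecutive rows $i$.

For each integer $T\in[\sqrt L,L]$ and each $\theta\in T^{-1}\mathbb Z\cap[-6,6]$, put
$$U=\Big\{u\in\mathbb N:\sqrt{\log L}\le\log(T/u)\le\tfrac14\log L\Big\},\qquad R=\sum_{u\in U}\frac1{w_u}.$$
A *chain* is a sequence $(l_1,i_1),\dots,(l_k,i_k)$ in the box with $u_p=l_{p+1}-l_p\in U$ and $i_1<\dots<i_k$. Define
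$$Q_{T,\theta}=\frac{1}{\sqrt{L^3(4R)^{k-1}}}\sum_{\text{chains}}\ \prod_{p=1}^{k-1}\frac1{w_{u_p}+|i_{p+1}-i_p-\theta u_p|}\ \prod_{p=1}^kH(l_p,i_p). \tag{3.1}$$
This polynomial is multilinear in the variables $\xi_{\nu i}$ and $\eta_{\nu l}$. For any multilinear polynomial $Q$, set
$$\Psi_Q=\sum_S(\partial_SQ)^2, \tag{3.2}$$
where $S$ runs over all sets of variables, including the empty set.

We *flag* a box if $\Psi_{Q_{T,\theta}}>e^{8k}$ for some $(T,\theta)$. To estimate $\gamma(t)$, take $L+1$ consecutive columns whose cells cover $t$. Let $\hat\gamma_L(t)=i/q$, where $i$ is the first row of the lowest flagged box on these columns, and let $\hat\gamma_L(t)=0$ if there is no such box. The procedure uses no knowledge of $a$, $\beta$ or $v$.

### 3.3 Asymptotic results

The *risk* of a test is its largest type I error plus its largest type II error.

**Theorem 3.1.** *Suppose that Conditions 1 and 2 hold, $n\le q$ and $q\ge q_0(B)$. Consider testing $a=0$ against $|a|\ge a_0$, where $0<a_0\le1$.*

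*(a). If $na_0^2\Lambda(q)\ge C$, the test that rejects when some box is flagged, with $L=\lfloor q^{1/3}\rfloor$, has risk at most $2/q$.*

*(b). Every test has risk at least $1-C\sqrt{na_0^2\Lambda(q)}$.*

**Theorem 3.2.** *Suppose that Conditions 1 and 2 hold, $n\le q$ and $q\ge q_0(B)$.*

*(a). If $\exp\{2(\log\log q)^2\}\le L\le q^{1/3}$ and $na^2\Lambda(L)\ge C$, then in every model with strength $a$,*
$$P\big(\|\hat\gamma_L-\gamma\|_\infty>6L/q\big)\le1/q.$$

*(b). If $L$ is even, $L_0\le L\le q$ and $na^2\Lambda(L)\le c$, then for every estimator $\hat\gamma$ there is a model with strength $a$ in which*
$$P\big(\|\hat\gamma-\gamma\|_\infty\ge L/(32q)\big)\ge1/3.$$

Both lower bounds hold even if it is known that $X$ is Brownian motion, $\beta=0$ and $\varepsilon$ has independent increments.

Let $r^*$ be the infimum of the radii $r$ for which some estimator satisfies $P(\|\hat\gamma-\gamma\|_\infty>r)\le1/4$ in every model with strength $a\ne0$.

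**Corollary 3.3.** *Suppose that Conditions 1 and 2 hold, $n\le q$ and $q\ge q_0(B)$. If $x=1/(na^2)\ge(\log\log q)^3$, then, with absolute constants,*
$$\log(qr^*)\asymp\min\Big\{\frac{x}{\log x},\ \log q\Big\}.$$

## 4 Paths in a Gaussian lattice

Fix $\varrho\ge0$. Consider the sites $(l,i)\in\mathbb Z^2$ with $0\le l<N$, $|i|\le l+\varrho N$ and $l-i$ even. A directed path has one site $(l,\pi_l)$ in each column, with $|\pi_{l+1}-\pi_l|=1$.

The sites carry independent normal variables of variance one. All means are zero under the null hypothesis. Under the alternative, the mean is $\mu>0$ on one unknown directed path and zero elsewhere. The case $\varrho=0$ is the problem of Arias-Castro et al. (2008), and $\varrho>0$ gives the unknown starting point of Chatterjee and Zeitouni (2018).

**Theorem 4.1.** *Let $N\ge N_0(\varrho)$.*

*(a). If $\mu^2\Lambda(N)\ge C$, there is a test with risk at most $1/N$.*

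*(b). Every test has risk at least $1-C\mu\sqrt{\Lambda(N)}$.*

Thus detection is possible at some signal levels $\mu=o((\log N)^{-1/2})$, and all tests are asymptotically powerless when $\mu=o((\log N\log\log N)^{-1/2})$.

## 5 Discussion

In our model, refining the grid never stops helping: a single pair of curves eventually reveals a ridge of any fixed nonzero strength. The gain is slow, because a Lipschitz ridge can change direction at every scale.

The unknown variance function is essential to the regression lower bounds. If $v$ were known, the quadratic variation of $Y$ would itself reveal $a^2\{\gamma(t)-\gamma(0)\}$.

Our constants are large, so the scan serves to identify the statistical limit and is not proposed for routine use. We have not determined an exact threshold constant. Nor have we treated measurement error, non-Gaussian curves, or local roughness other than Brownian.

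## Supplementary material

### S.1 Proof of Proposition 2.1

Choose an integer window maximizing
$$\frac{\pi_{b+T}-\pi_b}{T}+\frac{24\log T}{\log L}.$$
All slopes lie in $[-6,6]$. Comparison with $[0,L]$ gives $6+24\log T/\log L\ge18$, so $T\ge\sqrt L$.

Put $h(l)=\pi_l-\theta l$. Comparison with $[l,l+u]$ gives $h(l+u)-h(l)\le24w_u$. Since $h(b)=h(b+T)$ and $h$ changes by at most $12$ per step, telescoping gives
$$\Big|\sum_{l=b}^{b+T-u}\{h(l+u)-h(l)\}\Big|\le12u^2.$$
Using $|y|=2y_+-y$, the sum of the absolute values is at most $48w_uT+12u^2$. Finally,
$$u/T\le e^{-\sqrt{\log L}}\le(\log L)^{-1/2}\le\log(T/u)/\log L,$$
so $u^2\le w_uT$. ∎

### S.2 Proof of Proposition 2.2

Let $m\ge2$. Take independent copies $F,\tilde F$ of the function constructed in Section 2, and put $D=F-\tilde F$. We show that $F$ is $2m$-Lipschitz and that
$$E\exp\big[\alpha\,\mathrm{Leb}\{t:|D(t)|\le1\}\big]\le1+C\alpha\log m\qquad\text{if }0\le\alpha\le c/\log m. \tag{S.1}$$

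This implies the proposition. Let $m$ be the largest integer with $128m2^m\le L$, and put $\tau=L2^{-m}\in[128m,512m]$. The function $f(t)=\tau F(t/\tau)/(32m)$ is $1/16$-Lipschitz. It vanishes at both ends because each split preserves the average slope. Since $\tau/(32m)\ge4$, it remains to apply (S.1) with $\alpha=\lambda\tau$.

#### S.2.1 The slopes along a branch

Let $\Delta$ denote the change from an interval to a specified half. Suppose $z\ge1$. Then (2.2) gives $|s|\le2m$ and $z\le2m$, and
$$\Delta z=\frac{2(m+g)+1-\zeta^2}{2m}\mp\frac{s\zeta}{m}. \tag{S.2}$$
The first term lies in $[0.99,2]$. The second has mean zero and absolute value at most $\sqrt z/5$. Hence the new value of $z$ is at least $1$ and lies in $[0.8z,3.2z]$, and $|\Delta\sqrt z|\le2$. Initially $z=m/2\ge1$, so the construction is well defined and $F$ is $2m$-Lipschitz.

The *state* of an interval is the pair $x=(s,\tilde s)$ of its slopes in the two copies. We consider all states with $z,\tilde z\ge1$ at the given generation. In this section, write
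$$\theta=s-\tilde s,\qquad Z=z+\tilde z,\qquad\sigma=\sqrt Z,\qquad\phi=\sqrt{\theta^2+Z},\qquad G(x)=Z/\phi^3.$$
Given the current state,
$$|\Delta\sigma|\le3,\qquad|\Delta\theta|\le\sigma/7,\qquad E\Delta\theta=0,\qquad E(\Delta\theta)^2=Z/300.$$
Both $\sigma$ and $\phi$ change by bounded factors in one step.

Any descendant $i$ generations below an interval therefore satisfies
$$\frac{\sigma}{1+3i}\le\sigma_i\le(1+3i)\sigma,\qquad|\theta_i-\theta|\le i^2\sigma. \tag{S.3}$$
If the interval has length $\ell$, summing the midpoint displacements shows that on it
$$|D-\text{chord of }D|\le\sum_{i\ge0}2^{-i}\ell(1+3i)\sigma/14\le\sigma\ell. \tag{S.4}$$

**Lemma S.1.** *From any generation and state, the states $x_0,x_1,\dots$ along any fixed branch satisfy $E\sum_iG(x_i)\le C\log m$.*

*Proof.* Let $M$ be the mean-zero term in (S.2). Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$E\Delta\log z\ge E\log\Big(1+\frac{1/2+M}{z}\Big)\ge\frac1{2z}-\frac{1/4+z/25}{z^2}\ge\frac1{5z}.$$
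As $1\le z\le2m$, summation gives
$$E\sum_i1/Z_i\le C\log m. \tag{S.5}$$

The second derivative of $y\mapsto\sqrt{y^2+Z}$ is at least $cG$ for $|y-\theta|\le\sigma/7$. The change in $\sigma$ alters $\phi$ by at most $3$. Thus
$$E\Delta\phi\ge cZG-3,\qquad|\Delta\phi|\le C\sigma.$$
By (S.2), $|\Delta(1/Z)|\le CZ^{-3/2}$ and $|E\Delta(1/Z)|\le CZ^{-2}$. For $r=\phi/Z$, the product rule now gives
$$E\Delta r\ge cG-C(1+r)/Z,\qquad|\Delta r|\le C(1+r)/\sigma.$$
Since $1+r$ changes by a bounded factor, Taylor's formula yields
$$E\Delta\log(1+r)\ge\frac{cG}{1+r}-\frac CZ.$$
We have $0\le\log(1+r)\le C\log m$, and the last state contributes $G\le1$. Summing and using (S.5) gives $E\sum_iG(x_i)/(1+r_i)\le C\log m$.

If $r\ge1$, then $G\le Z^{-2}$. So $G\le2G/(1+r)+1/Z$ in all cases, and (S.5) finishes the proof. ∎

#### S.2.2 The exponential moment

Let $I$ be a dyadic interval of length $\ell=2^j$ with state $x$, and let $d$ be the value of $D$ at its left endpoint. Running the construction from these values, define
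$$W_I=W_j(x,d)=E\exp\big[\alpha\,\mathrm{Leb}\{t\in I:|D(t)|\le1\}\big]-1.$$
The two halves $I^-,I^+$ evolve independently after the first split. Hence
$$W_I=E\,[W_{I^-}+W_{I^+}+W_{I^-}W_{I^+}]. \tag{S.6}$$
For small $\alpha\log m$, we prove by induction on $j$ that, for all $x$ and $d$,
$$W_j(x,d)\le1,\qquad V_j(x):=2^{-j}\int_{\mathbb R}W_j(x,d)\,\mathrm dd\le8\alpha. \tag{S.7}$$
At $j=0$, the inequality $e^y-1\le2y$ on $[0,1]$ gives $W_0\le2\alpha$ and $V_0\le4\alpha$. Assume (S.7) below height $j$. No constant in the following steps depends on $j$.

*Step 1: a pointwise bound.* Let $I=I_0\supset I_1\supset\dots\supset I_j$ be the descendants containing the left endpoint. Write $\ell_i=2^{-i}\ell$, and let $J_i=I_{i+1}\setminus I_{i+2}$ be the second quarter of $I_i$. By (S.6) and the induction hypothesis,
$$W_I\le2E[W_{I^-}+W_{I^+}],\qquad EW_{I_{i+1}}\le EW_{I_{i+2}}+2EW_{J_i}.$$
Consequently,
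$$W_I\le4\sum_{i=0}^{j-2}EW_{J_i}+2EW_{I_j}+\text{mirror terms}.$$
The mirror terms come from the right endpoint, where $D$ equals $d+\theta\ell$. They obey the same bounds as the terms displayed.

Condition on the state of $I_i$. Suppose $z\ge\tilde z$ there; the other case is symmetric. Condition also on the second copy. The variables $\zeta_1,\zeta_2$ that split $I_i$ and $I_{i+1}$ in the first copy have joint density at most $C/\sigma_i^2$.

The slope of the first copy on $J_i$ is $s+\zeta_1-\zeta_2$. The value of $D$ at the left end of $J_i$ is a constant plus $\ell_i(\zeta_1+\zeta_2)/4$. These two quantities have joint density at most $C/(\sigma_i^2\ell_i)$, and the slope ranges over an interval of length at most $C\sigma_i$. By the integral bound in (S.7), the conditional mean of $W_{J_i}$ is at most $C\alpha/\sigma_i$.

By (S.4), this conditional mean vanishes outside the event
$$\mathcal E_i=\big\{|d+\theta_it|\le2\sigma_i\ell_i\ \text{ for some }t\in[\ell_i/4,\ell_i/2]\big\}.$$
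We conclude that
$$W_j(x,d)\le C\alpha\sum_{i=0}^{j-2}E\big[\sigma_i^{-1}1_{\mathcal E_i}\big]+2EW_{I_j}+\text{mirror terms}. \tag{S.8}$$
As a function of $d$, the term $2EW_{I_j}$ has supremum and integral at most $C\alpha$.

*Step 2: consequences of (S.8).* If $|\theta_i|\le16\sigma_i$, then $\sigma_i^{-1}\le CG(x_i)$. Otherwise $\mathcal E_i$ forces $\ell_i\le|d|\le4m\ell_i$, which holds for at most $C\log m$ indices $i$. Since $\sigma_i\ge1$, Lemma S.1 gives
$$W_j(x,d)\le C\alpha\log m. \tag{S.9}$$
This proves the first part of (S.7). Counting the terms in (S.8) also gives
$$W_j(x,d)\le C\alpha(1+j). \tag{S.10}$$

By (S.3), $\mathcal E_i$ forces $|d|\le C(1+i)^22^{-i}\phi\ell$, and $\sigma_i^{-1}\le(1+3i)/\sigma$. By Minkowski's inequality, the first term of (S.8) has $L^4(\mathbb R)$ norm at most $C\alpha\sigma^{-1}(\phi\ell)^{1/4}$. Hence, for every interval $K$,
$$\int_KW_j(x,d)^2\,\mathrm dd\le C\alpha^2\big\{1+\sigma^{-2}(\phi\ell|K|)^{1/2}\big\}. \tag{S.11}$$
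Bounds (S.9)–(S.11) also hold at all lower heights.

*Step 3: the product term in (S.6).* Condition on the split of $I$. Let $d_*$ be the value of $D$ at the midpoint, which is a translate of $d$. Put
$$\rho=2\ell\sum_{i\ge1}2^{-i}(i^2\sigma-|\theta|)_+.$$
A nonzero term has $\phi\le(1+i^2)\sigma$, so $\rho\le C\sigma\ell(\sigma/\phi)^7$.

Suppose $\theta\ge0$; the other sign is symmetric. The segment from the midpoint to any point of $I$ is a union of dyadic intervals, at most one per generation, and part of a unit interval. By (S.3), $D\ge d_*-\rho$ on $I^+$ and $D\le d_*+\rho$ on $I^-$. Therefore $W_{I^-}W_{I^+}=0$ unless $|d_*|\le1+\rho$.

If $\rho\le1$, apply (S.10) to both halves. If $\rho>1$, apply Cauchy–Schwarz and (S.11) with $|K|\le4\rho$. The values of $\sigma$ and $\phi$ on the halves are comparable to those on $I$, and
$$\sigma^{-2}(\phi\ell\rho)^{1/2}\le C\ell\sigma^2/\phi^3=C\ell G(x).$$
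In both cases,
$$\frac1\ell\int W_{I^-}W_{I^+}\,\mathrm dd\le C\alpha^2\{G(x)+(1+j)^22^{-j}\}.$$

*Step 4: closing the induction.* The states of the two halves have the same distribution. Integrating (S.6) over $d$ gives
$$V_j(x)\le EV_{j-1}(x_1)+C\alpha^2\{G(x)+(1+j)^22^{-j}\}.$$
The same inequality holds at lower heights. Iteration and Lemma S.1 give $V_j\le4\alpha+C\alpha^2\log m$, which is at most $8\alpha$ when $\alpha\log m$ is small. This completes the induction.

Taking $j=m$ in (S.9) proves (S.1). ∎

### S.3 Proofs of Theorems 3.1(a) and 3.2(a)

We use two standard facts about a standard normal vector $g$. A polynomial $P$ of degree at most $r$ satisfies $EP(g)^4\le9^r\{EP(g)^2\}^2$ (Janson, 1997, Chapter 5). A closed set $\mathcal A$ satisfies
$$P(g\in\mathcal A)\,P\{\mathrm{dist}(g,\mathcal A)>t\}\le e^{-t^2/4}$$
(Maurey, 1991).

**Lemma S.2.** *Let $Q(y)=\sum_Sc_S\prod_{i\in S}y_i$ have degree at most $r$, where $r\ge1$, and suppose $\sum_Sc_S^2\le1$.*

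*(a). If the coordinates of $y$ are independent and centered, with variances at most $4$, then $E\Psi_Q(y)\le5^r$.*

*(b). If $y$ is Gaussian with any mean and covariance at most $4I$, then $\Psi_Q(y)\ge e^{-64r}(EQ)^2/4$ with probability at least $1-e^{-r}$.*

*Proof.* For (a), orthogonality of monomials gives $E\Psi_Q=\sum_Sc_S^2\prod_{i\in S}(1+\mathrm{Var}\,y_i)$.

For (b), Taylor's formula and Cauchy–Schwarz give, for every vector $h$,
$$Q(y+h)^2\le\Psi_Q(y)\prod_i(1+h_i^2)\le e^{\|h\|^2}\Psi_Q(y).$$
Write $y$ as an affine function of $g$ with Lipschitz constant at most $2$. By the fourth-moment bound and the Paley–Zygmund inequality, $\mathcal A=\{g:Q^2\ge(EQ)^2/4\}$ has probability at least $(9/16)9^{-r}\ge e^{-3r}$.

Hence $g$ is within $4\sqrt r$ of $\mathcal A$ with probability at least $1-e^{-r}$. On that event, some $h$ with $\|h\|^2\le64r$ has $Q(y+h)^2\ge(EQ)^2/4$. ∎

**Lemma S.3.** *For $L\ge L_0$, the following hold.*

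*(a). We have $\Lambda(L)/3\le R\le\Lambda(L)$ and*
$$\sum_{u\in U}\sum_{i\in\mathbb Z}(w_u+|i-\theta u|)^{-2}\le4R.$$

*(b). For $\pi$, $T$ and $\theta$ as in Proposition 2.1,*
$$\sum_{\substack{0\le l_1<\dots<l_k\le L\\ u_p=l_{p+1}-l_p\in U}}\ \prod_{p=1}^{k-1}\frac1{w_{u_p}+|\pi_{l_{p+1}}-\pi_{l_p}-\theta u_p|}\ge(R/121)^{k-1}.$$

*Proof.* Every $u\in U$ satisfies $u\ge L^{1/4}$ and $w_u\ge1$. Comparison with an integral gives
$$R=\log L\cdot\log(\sqrt{\log L}/4)+O(1).$$
The inner sum in (a) is at most $2/w_u^2+2/w_u\le4/w_u$.

For (b), draw independent steps with $P(u_p=u)=1/(Rw_u)$. Independently, draw $l_1$ uniformly from the integers in $[b,b+T/2]$. The choice of $k$ keeps the whole sequence inside the window.

Given the steps, each $l_p$ is uniform on at least $T/2$ consecutive integers. By Proposition 2.1, the variable
$$e_p=|\pi_{l_{p+1}}-\pi_{l_p}-\theta u_p|/w_{u_p}$$
has mean at most $120$. By Jensen's inequality, the sum in (b) is at least
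$$R^{k-1}E\prod_p(1+e_p)^{-1}\ge R^{k-1}\exp\Big\{-\sum_pE\log(1+e_p)\Big\}\ge(R/121)^{k-1}.\qquad∎$$

**The reference model.** First suppose that $X$ is Brownian motion, $\beta=0$, and $\varepsilon$ has independent increments with variance density $v$. The $\xi$'s are then mutually independent, and so are the $\eta$'s. Moreover,
$$\mathrm{Cov}(\xi_{\nu i},\eta_{\nu l})=aq\,|A_i\cap\gamma(A_l)|. \tag{S.12}$$
For one pair of curves, the variance of $x^\top\xi+y^\top\eta$ lies between
$$(\|x\|-\sqrt2\|y\|)_+^2+\|y\|^2/2\quad\text{and}\quad(\|x\|+\sqrt2\|y\|)^2+\|y\|^2.$$
So the covariance matrix $\Sigma_0$ has its eigenvalues in $[1/10,4]$.

Each monomial in (3.1) determines its chain and its curve indices, because rows and columns are strictly increasing. A box has at most $L^3$ sites. By Lemma S.3(a), the squared coefficients of $Q_{T,\theta}$ therefore sum to at most $1$.

Call a box *empty* if $a=0$, or if its row cells do not overlap the image under $\gamma$ of its column cells. All variables in an empty box are independent. There are at most $13L^2$ pairs $(T,\theta)$. By Lemma S.2(a) with $r=2k$ and Markov's inequality, an empty box is flagged with probability at most
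$$13L^2\,5^{2k}e^{-8k}\le e^{-k}.$$

Call a box *full* if $a\ne0$ and its row cells cover that image. In a full box, let $\pi_l$ index a cell having the largest overlap with $\gamma(A_l)$. This overlap is at least $1/(12q)$, and $-1\le\pi_l-q\gamma(l/q)\le2$. Hence $|\pi_{l+1}-\pi_l|\le6$, and $\pi_{l+u}>\pi_l$ for $u\in U$.

Expand $E\prod_pH(l_p,i_p)$ by Wick's formula. Only pairings of $\xi$'s with $\eta$'s contribute. Each contribution is nonnegative, by (S.12) and because $k$ is even. For a chain on $\pi$, pairing the two variables within each factor contributes at least $\mu^k$, where $\mu=\sqrt n|a|/12$.

For the pair $(T,\theta)$ from Proposition 2.1, Lemma S.3 now gives
$$(EQ_{T,\theta})^2\ge\frac{\mu^{2k}(R/121)^{2k-2}}{L^3(4R)^{k-1}}\ge\{c\mu^2\Lambda(L)\}^k, \tag{S.13}$$
where we used $L^3R\le e^k$. If $na^2\Lambda(L)\ge C$, Lemma S.2(b) shows that a full box is flagged with probability at least $1-e^{-k}$.

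**The general model.** Compare a general model with the reference model having the same $a$, $\gamma$ and $v$. Let $C_B$ denote constants depending only on $B$.

Condition 1 gives $\mathrm{Var}\,X(s)\le C_B$ and $|\mathrm{Cov}\{X(s),X(A)\}|\le C_B|A|$. Together with the other bounds in Conditions 1 and 2, this shows that each covariance of the normalized increments differs from its reference value by at most $C_B/q$.

Restrict the two covariance matrices $\Sigma$ and $\Sigma_0$ to a box, and put $K=\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}$. Then $\|K\|_F\le C_BL/q$. Under the reference law, the likelihood ratio of the $n$ samples in the box has second moment $\det(I-K^2)^{-n/2}$. This is at most $2$ for large $q$, since $nL^2/q^2\le q^{-1/3}$.

By Cauchy–Schwarz, each error probability above becomes at most $(2e^{-k})^{1/2}$. There are at most $q^2$ boxes. The assumption $\log L\ge2(\log\log q)^2$ gives $k\ge(\log q)^{\sqrt2}/2-2$. So, with probability at least $1-1/q$, no empty box is flagged and every full box is flagged.

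On this event, if $a\ne0$, each block of columns has a flagged box, and every flagged box overlaps the ridge. Thus
$$|\hat\gamma_L(t)-\gamma(t)|\le\{3L+2(L+1)\}/q\le6L/q.$$
This proves Theorem 3.2(a). Theorem 3.1(a) follows because all boxes are empty when $a=0$, and $\Lambda(\lfloor q^{1/3}\rfloor)\ge\Lambda(q)/4$ for large $q$. ∎

### S.4 Proofs of Theorems 3.1(b) and 3.2(b)

Let $X$ be standard Brownian motion and $\beta=0$. We use curves with $\gamma(0)=0$ and slopes in $[1/4,1]$, and we may assume $a^2\le1/2$. Given $\gamma$, let $\varepsilon$ start at zero and have independent increments with variance density $v=1-a^2\gamma'$.

The data are then equivalent to $n$ copies of $(\xi,\eta)$. Each of these two vectors is standard normal, and their cross-covariance $C_\gamma$ is given by (S.12). By Cauchy–Schwarz, $\|C_\gamma\|\le|a|$.

Let $P_0$ be the law under which all coordinates are independent. It is the model with $a=0$ and $v=1$. Let $\mathcal L_\gamma$ be the likelihood ratio with respect to $P_0$, and write $h(t)=q\gamma(t/q)$.

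**Lemma S.4.** *For two such curves $\gamma$ and $\tilde\gamma$,*
$$E_0\mathcal L_\gamma\mathcal L_{\tilde\gamma}\le\exp\big[2na^2\,\#\{l:|h(l)-\tilde h(l)|\le2\}\big],$$
*where $l$ ranges over the columns.*

*Proof.* For covariance matrices $I+S$ and $I+\tilde S$ with $\|S\|,\|\tilde S\|<1$, a Gaussian integral shows that the inner product of the likelihood ratios is $\det(I-S\tilde S)^{-1/2}$. With $M=C_\gamma^\top C_{\tilde\gamma}$, it follows that
$$\log E_0\mathcal L_\gamma\mathcal L_{\tilde\gamma}=-n\log\det(I-M)=n\sum_{r\ge1}\frac{\mathrm{tr}(M^r)}r.$$

Draw an edge $l\to l'$ when $M_{ll'}\ne0$. Some cell then meets both $\gamma(A_l)$ and $\tilde\gamma(A_{l'})$, so $|h(l)-\tilde h(l')|\le2$.

A closed walk through $p$ contains an edge $l\to l'$ with $l\le p\le l'$. Monotonicity gives
$$\tilde h(p)\le\tilde h(l')\le h(l)+2\le h(p)+2.$$
The walk also contains an edge with $l\ge p\ge l'$, which gives $h(p)\le\tilde h(p)+2$.

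Thus $(M^r)_{pp}=0$ unless $|h(p)-\tilde h(p)|\le2$. In all cases $|(M^r)_{pp}|\le a^{2r}$, and $\sum_ra^{2r}/r\le2a^2$. ∎

**Theorem 3.1(b).** Take $a=a_0$ and $h(t)=t/2+f(t)$, where $f$ comes from Proposition 2.2 with $L=q$. If $|f(l)-\tilde f(l)|\le2$, then $|f-\tilde f|\le4$ on $[l,l+1]$. So the count in Lemma S.4 is at most $\mathrm{Leb}\{|f-\tilde f|\le4\}$.

When $na_0^2\Lambda(q)\le c$, the mixture $\bar P$ over $f$ therefore satisfies
$$\chi^2(\bar P,P_0)\le Cna_0^2\Lambda(q).$$
Every test has risk at least $1-\mathrm{TV}(\bar P,P_0)\ge1-\sqrt{\chi^2}/2$. When $na_0^2\Lambda(q)>c$, the assertion is trivial after enlarging $C$. ∎

**Theorem 3.2(b).** With $f$ from Proposition 2.2 on $[0,L]$, consider the two priors
$$h^\pm(t)=\begin{cases}t/2\pm\min(t,L-t)/8+f(t),&t\le L,\\ t/2,&t>L.\end{cases}$$
All slopes lie in $[5/16,11/16]$. The increments in the first $L$ columns and first $L/2$ rows are independent of the remaining increments, whose law is the same for all these curves.

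Apply Lemma S.4 and Proposition 2.2 to this first block. Each mixture is within total variation $C\sqrt{na^2\Lambda(L)}$ of the law with independent coordinates. For small $c$, the two mixtures are within $1/4$ of each other. Any rule for guessing the sign then has average error at least $3/8$.

Since $|f(L/2)|\le L/32$,
$$h^+(L/2)\ge L/4+L/32,\qquad h^-(L/2)\le L/4-L/32.$$
An estimate with uniform error below $L/(32q)$ determines the sign, which proves the claim. ∎

### S.5 Proofs of Corollary 3.3 and Theorem 4.1

**Corollary 3.3.** For the upper bound, take $L=\lceil\exp(C_1x/\log x)\rceil$ with $C_1$ large. For large $q$, we have $\Lambda(L)\ge C_1x/2$ and $\log L\ge2(\log\log q)^2$. If $L\le q^{1/3}$, Theorem 3.2(a) gives $qr^*\le6L$. We always have $qr^*\le q$, and in the remaining case $q<L^3$.

For the lower bound, let $L$ be the largest even integer not exceeding $\min\{q,\exp(c_1x/\log x)\}$, with $c_1$ small. Then $\Lambda(L)\le c_1x$, and $L\to\infty$ as $q\to\infty$. Theorem 3.2(b) gives $qr^*\ge L/32$. ∎

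**Theorem 4.1(a).** Take $L=N-1$ and use the whole lattice as the box. It has at most $L^3$ sites for large $N$. In (3.1), let $H$ be the observed site variables, and drop the requirement that rows increase.

The polynomial is multilinear of degree $k\le2k$. By Lemma S.3(a), its squared coefficients sum to at most $1$. Under the alternative, $\prod_pH(l_p,i_p)$ has mean $\mu^k$ for a chain on the path and mean zero otherwise. Hence (S.13) holds.

As in Section S.3, Lemma S.2 shows that the flagging rule has both error probabilities at most $e^{-k}$. Finally, $2e^{-k}\le1/N$ for large $N$. ∎

**Theorem 4.1(b).** Take $f$ from Proposition 2.2 with $L=N$, and put
$$\pi_l=2\lfloor\{f(l)+l\}/2\rfloor-l.$$
This is a directed path from the origin. If $\pi_l=\tilde\pi_l$, then $|f(l)-\tilde f(l)|\le2$. The likelihood ratio of the mixture therefore has second moment
$$E\exp\big[\mu^2\#\{l:\pi_l=\tilde\pi_l\}\big]\le E\exp\big[\mu^2\,\mathrm{Leb}\{|f-\tilde f|\le4\}\big]\le1+C\mu^2\Lambda(N)$$
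whenever $\mu^2\Lambda(N)\le c$. We conclude as for Theorem 3.1(b). ∎

## References

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Annals of Statistics* 36.

Bates, S., Johnson, W. B., Lindenstrauss, J., Preiss, D. and Schechtman, G. (1999). Affine approximation of Lipschitz functions and nonlinear quotients. *Geometric and Functional Analysis* 9.

Benjamini, I., Pemantle, R. and Peres, Y. (1998). Unpredictable paths and percolation. *Annals of Probability* 26.

Berger, Q. and Lacoin, H. (2017). The high-temperature behavior for the directed polymer in dimension 1+2. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 53.

Chatterjee, S. and Zeitouni, O. (2018). Thresholds for detecting an anomalous path from noisy environments. *Annals of Applied Probability* 28. arXiv:1704.05991.

Häggström, O. and Mossel, E. (1998). Nearest-neighbor walks with low predictability profile and percolation in 2+ε dimensions. *Annals of Probability* 26.

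Hoffmann, M., Rosenbaum, M. and Yoshida, N. (2013). Estimation of the lead-lag parameter from non-synchronous data. *Bernoulli* 19.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Lacoin, H. (2010). New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. *Communications in Mathematical Physics* 294.

Luo, R. and Qi, X. (2021). Functional regression for densely observed data with novel regularization. *Journal of Computational and Graphical Statistics* 30.

Maurey, B. (1991). Some deviation inequalities. *Geometric and Functional Analysis* 1.

McKeague, I. W. and Sen, B. (2010). Fractals with point impact in functional linear regression. *Annals of Statistics* 38.

Ramsay, J. O. and Silverman, B. W. (2005). *Functional Data Analysis*, 2nd ed. Springer.

Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.
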